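# THE FASTEST RATES FOR SHORTEST-INTERVAL ESTIMATION OF THE MODE OF A BOUNDED DENSITY

Claude

*Autonomous unpublished manuscript*

Consider a sample of size $n$ from a bounded density on the line, and the shortest interval holding $r+1$ of the observations. Sager (1975) showed that at a sufficiently sharp peak the whole interval approaches the mode at rate $n^{-1+\varepsilon}$. We determine how much further one can go. Suppose $n\delta(n)$ is nondecreasing. Some bounded density and some choice of $r=r(n)$ bring the whole interval within $O(\delta(n))$ of the mode in probability if and only if $\sum n^{-3/2}\delta(n)^{-1/2}<\infty$. They do so almost surely if and only if $\sum n^{-3/2}\delta(n)^{-1/2}(\log\log n)^{1/2}<\infty$. Necessity holds even when $r$ is chosen with knowledge of the sample and of the mode. In location families generated by a cusp with balanced sides, the same two tests restrict every estimator at almost every location.

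*Key words and phrases.* Mode, shortest interval, convergence rates, integral test, cusp.

## 1. Introduction

Dalenius (1965) and Venter (1967) proposed locating the mode $\theta$ of a density $f$ by the shortest interval that holds a given number of observations. For an interior mode, Sager (1975, Theorem 3.1) worked under the condition that, for some $\gamma,k>0$ and $R>1$,

$$\inf_{|x-\theta|\le h}f(x)\ \ge\ (1+\gamma h^k)\sup_{|x-\theta|\ge Rh}f(x)\qquad\text{for all small }h>0. \tag{1.1}$$

Using about $n^{2k/(1+2k)}$ observations, he showed that every point of the interval is almost surely within $o(n^{-1/(1+2k)}(\log n)^{1/k})$ of $\theta$. His closing remark draws attention to the speed of these rates as $k\downarrow0$. One might expect still sharper peaks to give rates arbitrarily near $1/n$, or at least near $(\log n)/n$. We show that for bounded densities they do not, and we find the exact boundary.

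Later work has settled the case of a fixed exponent. For peaks behaving like $f(\theta)-|x-\theta|^k$, the minimax rate is $n^{-1/(1+2k)}$; see Donoho and Liu (1991) for $k=2$ and Arias-Castro, Qiao and Zheng (2022) for all $k>0$. For $k<\frac12$ this is also the rate when the shape is known (Prakasa Rao, 1968; Ibragimov and Has'minskii, 1981, Chapter VI). Herrmann and Ziegler (2004) give upper bounds for kernel estimators in terms of the sharpness of the peak. For a general unimodal density of known shape, Compton and Valiant (2025) attain Le Cam's two-point bound up to a logarithmic loss in the sample size. These results take the sharpness as given. We ask what no degree of sharpness can achieve, and we know of no earlier answer.

Let $X_1,X_2,\dots$ be independent with distribution function $F$ and density $f$, and let $Y_1<\dots<Y_n$ be the first $n$ of them in increasing order. As in Sager's paper, the search may be confined to an interval $[c,d]\subset[-\infty,\infty]$ with $F(d)>F(c)$.

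**DEFINITION 1.1.** For an integer $r\ge1$, called the *span*, let $I(n,r)$ be the shortest of the intervals $[Y_i,Y_{i+r}]$ contained in $[c,d]$. Given a real number $\theta$, put

$$D(n,r)=\max_{x\in I(n,r)}|x-\theta|,\qquad D^*(n)=\min_{r\ge1}D(n,r),$$

with $D(n,r)=\infty$ if there is no such interval.

Sager's estimator is an arbitrary point of $I(n,r(n))$, so his rates are rates for $D(n,r(n))$. The smaller quantity $D^*(n)$ is the error when the span is picked with hindsight.

**DEFINITION 1.2.** A *gauge* is a positive sequence $\delta(n)$ for which $n\delta(n)$ is nondecreasing. With it we associate the series

$$\sum_{n\ge3} n^{-3/2}\delta(n)^{-1/2}, \tag{1.2}$$

$$\sum_{n\ge3} n^{-3/2}\delta(n)^{-1/2}(\log\log n)^{1/2}. \tag{1.3}$$

Informally, to confine the interval to a neighborhood holding $L$ observations, the density must fall by a fraction of about $L^{-1/2}$ when the neighborhood is doubled. A new fall, on a finer scale, is needed whenever $n$ doubles, and a bounded density can supply only a finite total. Section 2 proves this without any assumption of continuity or shape, and for all spans at once. Section 3 constructs densities showing that the tests are exact. Section 4 treats arbitrary estimators.

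Throughout, $C$ and $\gamma$ denote positive constants whose values may change, and $|\cdot|$ applied to a set is Lebesgue measure.

## 2. A lower bound for every bounded density

**THEOREM 2.1.** *Let $f$ be bounded on $[c,d]$, let $\theta$ be any real number, and let $\delta$ be a gauge.*

(1) *If* (1.2) *diverges, then $\limsup_n P[D^*(n)>A\delta(n)]=1$ for every $A>0$.*

(2) *If* (1.3) *diverges, then $\limsup_n D^*(n)/\delta(n)=\infty$ with probability one.*

**PROOF.** We begin by condensing the series. For $m\ge1$, let $L_m$ be the value of $n\delta(n)$ at $n=2^{2^m}$. Put $q_m=1$ when dealing with (1.2) and $q_m=m$ when dealing with (1.3). Grouping the terms with $2^{2^m}\le n<2^{2^{m+1}}$ and using monotonicity, we see that the series in question converges if and only if

$$\sum_m 2^m(q_m/L_m)^{1/2}<\infty. \tag{2.1}$$

Call a pair $(j,\lambda)$ of positive integers *admissible* for $\delta$ if

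$$j\le2^\lambda\le j^4\qquad\text{and}\qquad \delta(2^j)\le2^{\lambda-j}.$$

The first lemma selects the sample sizes at which the estimator will fail.

**LEMMA 2.1.** *Let $v_0,v_1,\dots$ be nonnegative and summable.*

(a) *If* (1.2) *diverges, there are admissible pairs $(j_i,\lambda_i)$ with $j_i\to\infty$ and $2^{\lambda_i}v_{j_i-\lambda_i}^2\to0$.*

(b) *If* (1.3) *diverges, there are admissible pairs with*

$$j_i-j_{i-1}\ge j_i^{1/2},\qquad \sum_i j_i^{-1/2}=\infty,\qquad 2^{\lambda_i}v_{j_i-\lambda_i}^2=o(\log j_i).$$

**PROOF.** Write $J=2^m$. Let $\Lambda_m=2^\lambda$ be the least power of two not below $\max(L_{m+1},J^2)$, and put $a_m=J(q_m/\Lambda_m)^{1/2}$. Since (2.1) fails, $\sum a_m=\infty$. The terms with $\Lambda_m>J^4$ have a finite sum, and we discard those $m$. For each remaining large $m$ and each integer $j\in[3J/2,2J]$, the pair $(j,\lambda)$ is admissible and $J\le j-\lambda\le2J$.

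The numbers $V_m=\sum_{J\le t\le2J}v_t$ are summable. Hence $V_m/a_m\to0$ along an infinite set of the remaining $m$. For such $m$, at least $J/4$ integers $j\in[3J/2,2J]$ satisfy $v_{j-\lambda}\le4V_m/J$, and so

$$2^\lambda v_{j-\lambda}^2\le16\,q_m(V_m/a_m)^2=o(q_m).$$

This proves (a). For (b), retain every $\lceil(2J)^{1/2}\rceil$-th of these integers. The gaps are then as required, and each $m$ contributes at least a fixed positive amount to $\sum j_i^{-1/2}$. ∎

**LEMMA 2.2.** *Let $\Pi(w)$, $w\ge0$, be a Poisson counting process of rate one. There is an absolute constant $\kappa\ge1$ such that, for $1\le y\le\rho^{1/2}$,*

$$P\Big[\sup_{w\le2\rho}|\Pi(w)-w|\ge y\rho^{1/2}\Big]\le2e^{-y^2/5}, \tag{2.2}$$

$$P\big[\Pi(w)\ge w+y\rho^{1/2}\text{ for all }w\in[\rho/4,\rho]\big]\ge2^{-\kappa y^2}. \tag{2.3}$$

**PROOF.** The first bound is the maximal form of Bernstein's inequality. For the second, put $\mu=\rho/4$. At least $\rho^{1/2}/2$ integers $i$ lie in $[\mu+3y\rho^{1/2},\mu+4y\rho^{1/2}]$. By Stirling's formula, each has

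$$P[\Pi(\mu)=i]\ge e^{-1}i^{-1/2}e^{-(i-\mu)^2/\mu}\ge e^{-1}(5\rho)^{-1/2}e^{-64y^2}.$$

By Kolmogorov's inequality, with probability at least $3/4$ the process $\Pi(w)-w$ stays within $2\rho^{1/2}$ of its value at $\mu$ throughout $[\mu,\rho]$. This event is independent of $\Pi(\mu)$, and (2.3) follows. ∎

We now pass to the probability scale. Suppose $f\le B$ on $[c,d]$. Let $G$ be the quantile function, and write $X_l=G(U_l)$ with $U_l$ independent and uniform on $(0,1)$. For $0<p\le p_0=\{F(d)-F(c)\}/2$, define

$$s(p)=\inf\Big\{\frac{G(b)-G(a)}{b-a}:\ F(c)<a<b<F(d),\ b-a\ge p\Big\},$$

and put $s(p)=s(p_0)$ for $p>p_0$. The function $s$ is nondecreasing, and $1/B\le s\le s(p_0)<\infty$.

Fix an integer $K\ge98\kappa+1$ and an integer $z\ge2$. For $u\ge0$ let $M_u=2^{K(u+z)}$, and set

$$v_t=\sum_{u\ge0}2^{-u/2}\big\{s(2^{4-u-t}M_u)-s(2^{-1-u-t})\big\}. \tag{2.4}$$

For each $u$ the sum over $t$ telescopes, so

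$$\sum_t v_t\le s(p_0)\sum_u2^{-u/2}\{5+K(u+z)\}<\infty.$$

Fix $A>0$. In the next two lemmas, $(j,\lambda)$ is admissible for the gauge $2AB\delta$, and $n=2^j$, $\Lambda=2^\lambda$. The observations in $[c,d]$ correspond almost surely to the *points* $nU_l$ lying in $H=(nF(c),nF(d))$. Define the *extent* of $[a,b]\subset H$ by

$$\ell[a,b]=n\{G(b/n)-G(a/n)\}.$$

Thus $I(n,r)$ corresponds to an interval of least extent among those holding $r+1$ points. The set

$$W=\{x\in H:|G(x/n)-\theta|\le A\delta(n)\}$$

is an interval, possibly empty, of length at most $2ABn\delta(n)\le\Lambda$.

**LEMMA 2.3.** *Suppose $j$ is large and $\Lambda v_{j-\lambda}^2\le\log j$. There are a nonrandom set $S$, with $W\subset S\subset H$ and $|S|\le j^C$, and a condition $E$ on the points in $S$, with the following properties.*

(a) *If the points $nU_1,\dots,nU_n$ satisfy $E$, then $D(n,r)>A\delta(n)$ for all $r>j^{1/2}$.*

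(b) *A Poisson process of rate one satisfies $E$ with probability at least*

$$(1-2^{1-z})^2\exp(-C\Lambda v_{j-\lambda}^2).$$

**PROOF.** Put $\rho_u=2^{1-u}\Lambda$. We use only those $u\ge0$ with $\rho_u>j^{1/2}$, so that $u=O(\log j)$. Define

$$s_u=s(\rho_u/4n),\qquad \Delta_u=s(8M_u\rho_u/n)-s_u,$$

$$x_u=3(u+z)^{1/2},\qquad y_u=2x_u+1+8B\Delta_u\rho_u^{1/2}.$$

The number $\Delta_u$ is the expression in braces in (2.4) at $t=j-\lambda$. Therefore

$$\sum_u\Delta_u^2\rho_u\le2\Lambda v_{j-\lambda}^2,\qquad y_u^2\le98(u+z)+128B^2\Delta_u^2\rho_u=O(\log j). \tag{2.5}$$

Also, $M_u\rho_u$ is bounded by a power of $j$. So for large $j$, and for all the $u$ in use, we have $\rho_u>81$, $y_u\le\rho_u^{1/2}/4$ and $8M_u\rho_u/n\le p_0$.

*Intervals inside $W$.* Let $E'$ be the condition that $W$ holds at most $2\Lambda$ points and that, for every $u$, each subinterval of $W$ of length $w\le\rho_u$ holds at most $w+2x_u\rho_u^{1/2}$ points. Each such subinterval lies in one of at most $2^u$ fixed intervals of length $2\rho_u$. By Chebyshev's inequality and (2.2), the Poisson process violates $E'$ with probability at most

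$$\Lambda^{-1}+\sum_u2^{u+1}e^{-9(u+z)/5}\le2^{1-z}$$

for large $j$. Under $E'$, if $\rho_u/2<r\le\rho_u$, a subinterval $I$ of $W$ holding $r+1$ points has length at least $r-2x_u\rho_u^{1/2}\ge\rho_u/4$. Hence

$$\ell(I)\ge s_u(r-2x_u\rho_u^{1/2}). \tag{2.6}$$

*Competitors outside $W$.* Fix $u$ and write $\rho=\rho_u$. Call $\ell(I)-s_u|I|$ the *excess* of an interval $I$. It is additive over abutting intervals, and it is nonnegative when $|I|\ge\rho/4$. By the definition of $s$, some interval $Q\subset H$ has length at least $8M_u\rho$ and excess at most $(\Delta_u+s_u/\rho)|Q|$.

Cut $Q$ into $\lfloor|Q|/2\rho\rfloor\ge4M_u$ equal cells, whose length lies in $[2\rho,4\rho]$. At least half of the cells have excess at most

$$8(\rho\Delta_u+s_u)\le s_u(8B\rho\Delta_u+8).$$

At most $2^u+2\le M_u$ cells meet $W$. We can therefore keep $M_u$ cells that satisfy this bound and miss $W$.

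In a kept cell, let $a$ lie at distance $\rho/2$ from the left end. For $w\in[\rho/4,\rho]$, the two parts of the cell outside $[a,a+w]$ have length at least $\rho/2$, and so have nonnegative excess. It follows that

$$\ell[a,a+w]\le s_u(w+8B\rho\Delta_u+8). \tag{2.7}$$

Call the cell *crowded* if $[a,a+w]$ holds at least $w+y_u\rho^{1/2}$ points for every $w\in[\rho/4,\rho]$. Let $E_u$ be the condition that some kept cell is crowded.

Suppose $E_u$ holds and $\rho/2<r\le\rho$. In a crowded cell take $w=r+1-y_u\rho^{1/2}$, which lies in $[\rho/4,\rho]$. Then $[a,a+w]$ holds at least $r+1$ points, and (2.7) gives

$$\ell[a,a+w]\le s_u\{r+9-(2x_u+1)\rho^{1/2}\}<s_u(r-2x_u\rho^{1/2}). \tag{2.8}$$

Let $E=E'\cap\bigcap_uE_u$, and let $S$ be the union of $W$ and all the kept cells. Then $|S|\le j^C$. Under $E$, inequalities (2.6) and (2.8) show that the interval of least extent is not contained in $W$ when $j^{1/2}<r\le2\Lambda$. For larger $r$, the set $W$ has too few points. This proves (a).

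*The probability of $E$.* Put $b_u=2^{-128\kappa B^2\Delta_u^2\rho_u}\le1$. For a given $u$, the kept cells are crowded independently. By (2.3) and (2.5), each is crowded with probability at least $2^{-98\kappa(u+z)}b_u$. The choice of $K$ and the concavity of $1-e^{-x}$ give

$$P(E_u)\ge1-\exp(-2^{u+z}b_u)\ge b_u\{1-\exp(-2^{u+z})\}\ge b_u(1-2^{-u-z}).$$

Adding points preserves each $E_u$. The Harris–FKG inequality for Poisson processes (Last and Penrose, 2017, Theorem 20.4) states that such events are positively correlated. Hence

$$P\Big(\bigcap_uE_u\Big)\ge(1-2^{1-z})\prod_ub_u.$$

Finally, $E'$ is independent of $\bigcap_uE_u$, because the kept cells miss $W$. Part (b) now follows from (2.5). ∎

Small spans are defeated by chance clusters elsewhere in the sample.

**LEMMA 2.4.** *For large $j$, the probability that $D(n,r)\le A\delta(n)$ for some $r\le j^{1/2}$ is at most $n^{-1/8}$.*

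**PROOF.** Fix such an $r$ and put $w=n^{-1/(4r)}$. The probability that some point in $W$ has $r$ others within distance $w$ to its right is at most

$$\Lambda\binom{n-1}{r}(w/n)^r\le j^4n^{-1/4}.$$

Outside this event, $D(n,r)\le A\delta(n)$ implies $|I(n,r)|>w/(Bn)$.

Fix a bounded interval $T\subset[c,d]$ of probability $\pi>0$. Cut it into $\lceil B|T|n/w\rceil$ equal cells, each of length at most $w/(Bn)$. If the sample size is Poisson with mean $n/2$, the cell counts are independent Poisson variables. Their means $\mu_i$ are at most one, have sum $\pi n/2$, and have average at least $\gamma w$. By Jensen's inequality, the probability that all the counts are at most $r$ is no greater than

$$\exp\Big\{-\sum_i\frac{\mu_i^{r+1}}{e\,(r+1)!}\Big\}\le\exp\Big\{-\frac{\pi n(\gamma w)^r}{2e\,(r+1)!}\Big\}=\exp(-n^{3/4+o(1)}),$$

uniformly in $r\le j^{1/2}$. The Poisson sample size exceeds $n$ with probability at most $2/n$. So in the sample of size $n$, we have $|I(n,r)|\le w/(Bn)$ except with probability $O(1/n)$. Summing over $r$ proves the lemma. ∎

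We can now prove the theorem. For $0\le n'<n$, consider those points $nU_l$ with $n'<l\le n$ that fall in $S$. Their number is binomial with parameters $n-n'$ and $|S|/n$, and given their number they are independent and uniform on $S$. Their total variation distance from a Poisson process of rate one on $S$ is therefore at most

$$|S|^2/n+|S|n'/n. \tag{2.9}$$

For (1), apply Lemma 2.1(a) to the gauge $2AB\delta$ and the sequence (2.4). Lemmas 2.3 and 2.4, together with (2.9) for $n'=0$, give

$$\limsup_nP[D^*(n)>A\delta(n)]\ge(1-2^{1-z})^2.$$

Since $z$ is arbitrary, (1) follows.

For (2), take $z=2$ and use Lemma 2.1(b). Put $n_i=2^{j_i}$, and let $S_i$ be the corresponding set $S$. Let $\Omega_i$ be the event that the points $n_iU_l$ with $n_{i-1}<l\le n_i$ satisfy the corresponding condition $E$. These events are independent. Since $n_{i-1}/n_i\le2^{-\sqrt{j_i}}$, Lemma 2.3 and (2.9) give

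$$P(\Omega_i)\ge\tfrac14j_i^{-o(1)}-j_i^C2^{-\sqrt{j_i}}\ge j_i^{-1/2}$$

for large $i$. Hence infinitely many $\Omega_i$ occur, with probability one.

The probability that $n_iU_l\in S_i$ for some $l\le n_{i-1}$ is at most $j_i^C2^{-\sqrt{j_i}}$. These bounds are summable, as are those of Lemma 2.4. So, almost surely, for all large $i$ the event $\Omega_i$ implies $D^*(n_i)>A\delta(n_i)$. Letting $A$ run through the integers proves (2). ∎

Two features of the statement are essential. The first is boundedness. Take $f(x)=\frac12x^{-1/2}$ on $(0,1]$, $\theta=0$ and $r=\lceil\log^2n\rceil$. By Lemma 2.1 of Sager (1975), all uniform $r$-spacings are almost surely $(1+o(1))r/n$. Since $G(u)=u^2$, this gives $D(n,r)=O(n^{-2}\log^4n)$.

The second is that the theorem concerns the whole interval. For the exponential density, the left end of $I(n,n-1)$ is the sample minimum, whose error is of order $1/n$. Section 4 gives conditions under which no particular point can escape the tests.

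## 3. Densities that attain the bound

In this section $[c,d]$ is the whole line and $\theta=0$.

**THEOREM 3.1.** *Let $\delta$ be a gauge for which* (1.2) *converges. There are a continuous symmetric density $f$, strictly decreasing on $[0,\infty)$, and nonrandom spans with $r(n)/n\to0$ and $r(n)/\log n\to\infty$, such that $D(n,r(n))/\delta(n)\to0$ in probability. If* (1.3) *converges, they can be chosen so that the convergence holds with probability one.*

**PROOF.** Use $L_m$ and $q_m$ as in (2.1). Choose $\omega_m\to\infty$, with $1\le\omega_m\le m$, so slowly that $\sum2^m\omega_m(q_m/L_m)^{1/2}<\infty$. For $2^m\le t<2^{m+1}$ put

$$\varepsilon_t=\sum_{l\ge m}\big\{\omega_l(q_l/L_l)^{1/2}+4^{-l}\big\}.$$

This sequence is nonincreasing, and changing the order of summation shows that it is summable. Define the density

$$f(x)=f(0)\exp\Big\{-|x|-\sum_{t\ge2}\varepsilon_t\min(1,2^t|x|)\Big\}. \tag{3.1}$$

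For $2^m\le j<2^{m+1}$, write $N=2^j$ and $\varepsilon=\varepsilon_j$. For $N\le n<2N$ use the span

$$r=r(n)=\lceil\omega_mq_m/\varepsilon^2\rceil.$$

Since $\varepsilon\ge j^{-2}$, we have $r=O(j^5)$. Since $j\varepsilon_j\to0$, we have $r/j^2\to\infty$. Moreover,

$$r\le1+L_m/\omega_m=o(n\delta(n)).$$

Put $h=4r/\{Nf(0)\}$, so that $h=o(\delta(n))$. We shall prove that, for large $j$,

$$P[D(n,r)>4h\text{ for some }n\in[N,2N)]\le Ce^{-\gamma\omega_mq_m}+C/N. \tag{3.2}$$

The right side tends to zero, and it is summable in $j$ when $q_m=m$. Thus (3.2) implies both assertions.

Take $j$ so large that $\varepsilon\le\frac12$, $h\ge1/N$ and $f(h)\ge f(0)/2$. For almost every $x\ge1/N$ we have $-x(\log f)'(x)\ge\varepsilon/2$. Indeed, for $x<\frac14$ this comes from the term of (3.1) with $\frac12\le2^tx<1$, and for $x\ge\frac14$ it comes from the term $|x|$. Consequently

$$f(ih)\le i^{-\varepsilon/2}f(h),\qquad i\ge1. \tag{3.3}$$

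Write $F(I)$ and $F_n(I)$ for the true and empirical probabilities of an interval $I$. If $T$ is a fixed interval of length $2h$ and $0<y\le r$, then

$$P\Big[\max_{n\le2N}\ \sup_{I\subset T}\ n|F_n(I)-F(I)|\ge y\Big]\le Ce^{-\gamma y^2/r}. \tag{3.4}$$

To see this, fix $n$ and let $\nu$ be the number of observations in $T$. Its mean is at most $16r$, and

$$n|F_n(I)-F(I)|\le|\nu-nF(T)|+|nF_n(I)-\nu F(I)/F(T)|.$$

Bernstein's inequality controls the first term. Conditionally on $\nu\le17r$, the Dvoretzky–Kiefer–Wolfowitz inequality controls the second, uniformly in $I$. The maximum over $n$ is supplied by Etemadi's (1985) inequality for partial sums of independent random vectors, $P[\max_n\|Z_n\|\ge3y]\le3\max_nP[\|Z_n\|\ge y]$.

Let $h_n=(1+\varepsilon/8)r/\{nf(h)\}$. Then $h_n\le h$ and $nF([0,h_n])\ge(1+\varepsilon/8)r$. By (3.4), outside an event of probability $Ce^{-\gamma\varepsilon^2r}$, the interval $[0,h_n]$ holds at least $r+1$ observations for every $n\in[N,2N)$. In that case $|I(n,r)|\le h_n$.

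Suppose that, in addition, $D(n,r)>4h$. Then $I=I(n,r)$, or its reflection in the origin, lies in $[ih,(i+2)h]$ for some integer $i\ge3$. By (3.3),

$$nF(I)\le(1+\varepsilon/8)\,i^{-\varepsilon/2}r\le i^{-\varepsilon/4}r.$$

Since $I$ holds $r+1$ observations,

$$n\{F_n(I)-F(I)\}\ge\tfrac18r\min(1,\varepsilon\log i).$$

Except with probability $O(Ne^{-N})$, the first $2N$ observations lie in $[-N,N]$, and then $i\le N^2$. By (3.4), the left side of (3.2) is therefore at most

$$Ce^{-\gamma\varepsilon^2r}+C\sum_{i\ge3}e^{-\gamma\varepsilon^2r\log^2i}+CN^2e^{-\gamma r}+CNe^{-N}.$$

Since $\varepsilon^2r\ge\omega_mq_m\to\infty$ and $r/\log N\to\infty$, this yields (3.2). ∎

**COROLLARY 3.1.** *Let $\delta$ be a gauge. The relation $D(n,r(n))=O(\delta(n))$ holds in probability for some bounded density and some spans if and only if* (1.2) *converges. It holds almost surely for some bounded density and some spans if and only if* (1.3) *converges. In particular, the rate*

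$$n^{-1}(\log n)^2(\log\log n)^a$$

*can be reached in probability exactly when $a>2$, and almost surely exactly when $a>3$.*

The examples stay within Sager's assumptions. The spans meet his conditions for consistency, and since $\varepsilon_t\ge t^{-2}$, the density (3.1) satisfies (1.1) for every $k>0$.

## 4. Other estimators

At peaks like (3.1) the obstruction applies to every method of estimation, even when the shape of the density is known.

**DEFINITION 4.1.** A positive density $g$ on the line is a *balanced cusp* if $\varphi=\log g$ is locally absolutely continuous away from the origin and

(a) $|\varphi'(x)|\le\psi(|x|)$ almost everywhere, for some nonincreasing $\psi$ on $(0,\infty)$ with $\int_0^1\psi<\infty$;

(b) for some $R>1$, we have $g(x)\ge g(-Rx)$ whenever $|x|$ is small.

Condition (b) follows from (1.1) with $\theta=0$, even if $\gamma=0$ there. Every density (3.1) is a balanced cusp, with $\psi(x)=1+\sum_t\varepsilon_t2^t\,\mathbf 1[x<2^{-t}]$.

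**THEOREM 4.1.** *Let $g$ be a balanced cusp, and let $P_\theta$ denote sampling from $g(x-\theta)$. Let $T_n=T_n(X_1,\dots,X_n)$ be any estimators, which may depend on $g$, and let $\delta$ be a gauge. For Lebesgue almost every $\theta$ the following hold.*

(1) *If* (1.2) *diverges, then $\limsup_nP_\theta[|T_n-\theta|>A\delta(n)]=1$ for every $A>0$.*

(2) *If* (1.3) *diverges, then $\limsup_n|T_n-\theta|/\delta(n)=\infty$ with $P_\theta$-probability one.*

**PROOF.** Put $\chi(h)^2=\int\{g(x+h)/g(x)-1\}^2g(x)\,dx$. The following lemma plays the part of the summability of (2.4).

**LEMMA 4.1.** *The sequence $v_t=2^{t/2}\chi(2^{-t})$, $t\ge0$, is summable.*

**PROOF.** By (a), $\varphi$ is bounded on bounded sets, and $\varphi(x+h)-\varphi(x)$ is bounded uniformly in $x$ and in $0<h\le1$. So $\chi(h)$ is at most a constant times the $L^2(g)$ norm of this difference.

For $|x|\ge2h$, the difference is at most $h\psi(|x|/2)$ in absolute value. To handle $|x|<2h$, note that (b) gives, for small $y>0$,

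$$\varphi(y)-\varphi(-y)\le\varphi(y)-\varphi(Ry)\le Ry\psi(y).$$

The same bound holds for $\varphi(-y)-\varphi(y)$. Hence, for small $h$ and $0<|y|\le3h$,

$$|\varphi(y)-\varphi(3h)|\le\int_{|y|}^{3h}\psi(w)\,dw+3Rh\psi(3h).$$

Apply this at $y=x$ and at $y=x+h$. Minkowski's integral inequality and the monotonicity of $\psi$ then give

$$\chi(h)\le C\Big\{h\psi(1)+h\Big(\int_h^1\psi^2\Big)^{1/2}+\int_0^hw^{1/2}\psi(w)\,dw\Big\}.$$

The numbers $\beta_i=2^{-i}\psi(2^{-i})$, $i\ge0$, are summable by (a). Splitting the integrals at powers of two gives $v_t\le C\sum_i2^{-|i-t|/2}\beta_i$ for large $t$, which is summable in $t$. ∎

It suffices to treat one integer $A$ at a time. Apply Lemma 2.1 to this sequence and the gauge $8A\delta$. Put $n_i=2^{j_i}$ and $h_i=2^{\lambda_i-j_i}$. Then

$$h_i\to0,\qquad A\delta(n_i)\le h_i/8,\qquad n_i\chi(h_i)^2=2^{\lambda_i}v_{j_i-\lambda_i}^2.$$

On the first $n_i$ observations, the likelihood ratio of $P_{\theta-h_i}$ to $P_\theta$ has second moment at most $\exp\{n_i\chi(h_i)^2\}$ under $P_\theta$. Let $\Gamma_i(\theta)$ be the event $[|T_{n_i}-\theta|\le h_i/8]$.

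In case (1), the total variation distance $\tau_i$ between these two laws tends to zero. For a fixed integer $M$, the events $\Gamma_i(\theta+lh_i)$, $0\le l<M$, are disjoint. Therefore

$$\sum_{l<M}P_{\theta+lh_i}\{\Gamma_i(\theta+lh_i)\}\le1+M^2\tau_i.$$

Integrating over $\theta\in[-a-1,a]$, we obtain

$$\limsup_i\int_{-a}^aP_\theta\{\Gamma_i(\theta)\}\,d\theta\le(2a+1)/M.$$

Since $M$ and $a$ are arbitrary, Fatou's lemma gives $\liminf_iP_\theta\{\Gamma_i(\theta)\}=0$ for almost every $\theta$. This proves (1).

For (2) we use a first-failure argument, in the spirit of Farrell's (1964) lower bound for sequential tests. By Lemma 2.1(b), for all large $i$,

$$h_{i+1}\le h_i/4,\qquad \exp\{n_i\chi(h_i)^2\}\le j_i^{1/2}. \tag{4.1}$$

Suppose that, for a set of $\theta$ of positive measure, there is positive $P_\theta$-probability that $\Gamma_i(\theta)$ holds for all large $i$. Then there are $p>0$, an index $i_0$ from which (4.1) holds, and a bounded set $\Theta$ of positive measure, such that

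$$P_\theta\Big\{\bigcap_{i\ge i_0}\Gamma_i(\theta)\Big\}\ge p\qquad\text{for }\theta\in\Theta.$$

Let $\Omega_i(\theta)$ be the event that $i$ is the first index $l\ge i_0$ with $|T_{n_l}-\theta|>h_l/2$. It depends only on the first $n_i$ observations. On $\bigcap_{l\ge i_0}\Gamma_l(\theta-h_i)$ we have

$$|T_{n_l}-\theta|\le3h_l/8\quad(i_0\le l<i),\qquad |T_{n_i}-\theta|\ge7h_i/8.$$

Hence $P_{\theta-h_i}\{\Omega_i(\theta)\}\ge p$ whenever $\theta\in\Theta+h_i$. For these $\theta$, the Cauchy–Schwarz inequality and (4.1) give

$$P_\theta\{\Omega_i(\theta)\}\ge p^2j_i^{-1/2}.$$

For fixed $\theta$ the events $\Omega_i(\theta)$ are disjoint. Integrating their total probability over a bounded interval that contains every $\Theta+h_i$, we find that $p^2|\Theta|\sum_{i\ge i_0}j_i^{-1/2}<\infty$. This contradicts Lemma 2.1(b) and proves (2). ∎

**REMARK.** For translation equivariant estimators, which include the midpoint and both ends of $I(n,r(n))$ on the whole line, the conclusions of Theorem 4.1 hold at every $\theta$. Combining Theorems 3.1 and 4.1 gives the following, both in probability and almost surely. If some estimator achieves a gauge as its rate at some balanced cusp, on a set of locations of positive measure, then the shortest interval also achieves it at some balanced cusp.
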